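# The Exact Worst-Case Width of Over-Parametrized Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing $\|U\|_F^2$ over $d\times p$ matrices, subject to $m$ linear equations on $UU^\top$ whose gradients are independent on the feasible set. For every $p<d$, we determine the least $m$ for which a spurious second-order stationary point can exist. It equals $p+r(r+1)/2+1$, where $r=\lceil p/(d-p)\rceil$, except that the final $1$ is absent when $p=d-1$ or when there is a nonsingular bilinear map $\mathbb R^p\times\mathbb R^p\to\mathbb R^{d-p}$.

The same threshold holds for semidefinite programs with a compact feasible set and an arbitrary cost. For $m=d$, the necessary and sufficient width is $d-(1+o(1))(d^2/2)^{1/3}$, even if the solution is unique and has rank one.

Evaluated at the rank of the initialization, the threshold also decides whether the gradient flow of Fletcher's merit function is guaranteed to succeed. In particular, a guarantee stated by Eftekhari for rank-deficient initializations and $p\gtrsim m/d$ does not hold, and we identify how far it can be recovered.

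**Index Terms.** Burer–Monteiro factorization, over-parametrization, spurious stationary points, constraint qualification, nonsingular bilinear maps.

## I. Introduction

Over-parametrization is a common remedy for the nonconvexity of matrix factorization. This work asks how much of it is needed, in the worst case, for the problem

$$\min_{U\in\mathbb R^{d\times p}}\ \|U\|_F^2\quad\text{subject to}\quad \mathcal A(UU^\top)=b, \tag{1}$$

where $\mathcal A$ is linear and $b\in\mathbb R^m$. Problem (1) is the Burer–Monteiro factorization [2] of trace minimization. Eftekhari [1] studied it in the regime $p\gtrsim m/d$, where the unknowns outnumber the equations.

**In brief.** The width needed in the worst case is close to $\min(m,d)$, and we compute it exactly. Two ingredients of [1] lead to the question.

### A. The Manifold Assumption

The central assumption of [1] is that the constraint gradients are linearly independent at *every* feasible point. Its usual purpose is to make the feasible set smooth. It also removes spurious points, because with few constraints a spurious point forces the gradients to be dependent somewhere else.

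### B. Rank-Deficient Initialization

Theorems 1 and 21 of [1] add the assumption that the convex relaxation is tight. They state that the gradient flow of a merit function then almost surely solves (1) from a nearly feasible, rank-deficient initialization.

The argument combines three facts: rank does not grow along the flow, rank-deficient second-order stationary points are optimal, and strict saddles attract only a null set. However, for $p\le d$, the rank-deficient matrices themselves form a null set, so the third fact does not apply to them. We will see that the conclusion can fail as well.

### C. Scope and Contributions

A bilinear map $\varphi$ is *nonsingular* if $\varphi(x,y)=0$ implies $x=0$ or $y=0$. For $1\le k<d$, set

$$q:=d-k,\qquad r:=\lceil k/q\rceil,\qquad m_\star(d,k):=k+\frac{r(r+1)}2+\chi. \tag{2}$$

Here $\chi=0$ if $q=1$ or if a nonsingular bilinear map $\mathbb R^k\times\mathbb R^k\to\mathbb R^q$ exists. Otherwise $\chi=1$. For $k\ge d$, set $m_\star(d,k):=\infty$.

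**Theorem 1 (Simplified main result, Theorem 14).** *Under the manifold assumption, $m_\star(d,k)$ is the least number of constraints that can produce a spurious second-order stationary point at width $k<d$. With fewer constraints, the gradient flow almost surely succeeds from a random feasible initialization with $k$ nonzero columns. With $m_\star(d,k)$ constraints, it can miss the optimal value by an arbitrarily large factor, with probability arbitrarily close to one.*

Let $p_\star(m,d)$ be the least $k$ with $m<m_\star(d,k)$. The widths that are safe for all instances with at most $m$ constraints are exactly those $p\ge p_\star(m,d)$. For fixed $c>0$ and $d\to\infty$, Appendix F gives the following values.

| Number of constraints | $p_\star(m,d)$ |
|---|---|
| $m\le(1-c)d$ | $m-O(c^{-2})$ |
| $m=d$ | $d-(1+o(1))\,(d^2/2)^{1/3}$ |
| $(1+c)d\le m=o(d^2)$ | $d-(1+o(1))\,d/\sqrt{2(m-d)}$ |

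For example, $p_\star(1000,1000)=922$, although $m/d=1$ and width $45$ suffices for a generic cost.

**Technical novelty.** A spurious point lies in a face of the convex feasible set. We apply the manifold assumption at the points of *lowest rank* in that face, which may be far from the spurious point. This gives a trade-off between $m-k$ and $d-k$. A matching construction shows that the trade-off is exact.

### D. Approach and Organization of the Paper

Sections III and IV set up the problem. Section V gives the guarantee below the threshold, and Section VI constructs instances at the threshold. Section VII treats the merit function, and Section VIII assembles the main result. The longer proofs are in the appendices.

## II. Related Work

The closest guarantees are due to Boumal, Voroninski and Bandeira [3], who build on [2]. Under the manifold assumption, they exclude spurious points for almost every cost when $p(p+1)/2>m$. For every cost, they show that a spurious point lies in a face of large dimension [3, Theorem 3.4].

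Without further information about the faces, the results of [3] give the sufficient condition $p\ge\min(m,d)$. We know of no better earlier condition that covers every cost and depends only on $m$ and $d$. Step 1 of Appendix A is their face bound. Step 2 adapts to a face the dimension count by which nondegeneracy bounds the rank of a feasible matrix [10].

On the negative side, Waldspurger and Waters [4] obtain spurious points for a set of costs of positive measure, in a range that starts at $m=p(p+3)/2$. O'Carroll, Srinivas and Vijayaraghavan [5] construct spurious local minimizers for the Max-Cut constraints, where $m=d$, at all widths $2\le p\le d/2$. That range is sharp for Max-Cut. For $m=d$, our examples reach width $d-\Theta(d^{2/3})$, and they are sharp among all constraints that satisfy the manifold assumption.

Bhojanapalli et al. [6] give a spurious point at width $d-1$ for a penalized formulation. We borrow their device of forcing one row of the factor to be orthogonal to the others. In its plain form, this device violates the manifold assumption (Remark 17).

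Smaller widths suffice under other hypotheses, such as a well-conditioned convex loss [7], [8] or a structured Max-Cut cost [9]. The relation between the stationary points of Fletcher's merit function and those of the constrained problem is developed in [1], [17].

## III. Nonconvex Optimization Problem

For symmetric matrices $A_1,\dots,A_m\in\mathbb R^{d\times d}$, let $\mathcal A(X):=(\langle A_i,X\rangle)_{i}$ and $\mathcal A^*(y):=\sum_iy_iA_i$. Since several widths will appear, we write

$$\mathcal M_k:=\{U\in\mathbb R^{d\times k}:\ \mathcal A(UU^\top)=b\}$$

for the feasible set of (1) at width $k$. The formulation in [1] also imposes $\|U\|\le\xi$ for a large $\xi$. We omit this bound, which is inactive in our examples and along the bounded trajectories that we consider. The convex relaxation of (1) is

$$\min\ \operatorname{tr}X\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0. \tag{SDP}$$

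Its optimal value is denoted by $\mathrm{OPT}$.

**Assumption 2 (Manifold, at width $k$).** The set $\mathcal M_k$ is nonempty, and $A_1U,\dots,A_mU$ are linearly independent for every $U\in\mathcal M_k$.

Independence depends only on $X=UU^\top$, since it says that $\mathcal A^*(y)X\ne0$ for all $y\neq0$. We call such an $X$ *regular*. An instance is *regular* if every feasible point of (SDP) is regular. A regular instance satisfies Assumption 2 at every width for which $\mathcal M_k\neq\emptyset$.

The tangent space of $\mathcal M_k$ at $U$ is $\{\Delta:\mathcal A(\Delta U^\top)=0\}$. We write $\Pi_U$ for the orthogonal projection onto it.

**Definition 3 (SOSP).** A matrix $U\in\mathcal M_k$ is a second-order stationary point (SOSP) if, for some $\lambda\in\mathbb R^m$, the matrix $S=I_d-\mathcal A^*(\lambda)$ satisfies

$$SU=0,\qquad \langle\Delta,S\Delta\rangle\ge0\quad\text{for every tangent }\Delta.$$

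An SOSP is *spurious* if it is not a global minimizer.

Under Assumption 2, every local minimizer is an SOSP. We will use two classical facts about rank.

**Theorem 4 (Rank bounds).**

(a) *[11], [12] If $j$ linear equations have a positive semidefinite solution, they have one whose rank $s$ satisfies $s(s+1)/2\le j$. It can be chosen to minimize the trace.*

(b) *[13] Let $2\le r\le k-1$. Suppose that an affine subspace of the symmetric $k\times k$ matrices has codimension $r(r+1)/2$ and meets the positive semidefinite cone in a nonempty bounded set. Then this set contains a matrix of rank at most $r-1$.*

By (a), a feasible relaxation is tight at width $k$ whenever $m\le k(k+3)/2$. For $k<d$, one has $m_\star(d,k)\le k(k+3)/2$. Thus tightness is automatic up to and including the threshold.

## IV. Target

**Target 5.** *For each $d$ and $k$, find the least $m$ for which Assumption 2 allows a spurious SOSP at width $k$. Decide whether a rank-deficient initialization lets the gradient flow go beyond this limit.*

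## V. Global Optimality

The first half of the answer is a guarantee for every instance.

**Proposition 6 (No spurious SOSPs).** *Suppose that Assumption 2 holds at width $k$ and that $m<m_\star(d,k)$. Then $UU^\top$ solves (SDP) for every SOSP $U\in\mathcal M_k$.*

*Proof sketch.* Restrict the constraints to matrices supported on the range of a spurious SOSP. Suppose that $j$ of them remain independent. Second-order stationarity requires $m-j\ge k$. Regularity at a feasible matrix of rank $s$ with this support requires $m-j\le qs$. Hence all such matrices have rank at least $r$, and Theorem 4 forces $j$ to be large. See Appendix A. ∎

## VI. Nonconvex Geometry at the Threshold

Fix $k<d$, and set $m:=m_\star(d,k)$ and $j:=m-k$. We first build the face that will hold the spurious points. For a linear space $\mathcal P\ni I_k$ of symmetric $k\times k$ matrices, define

$$\mathcal C:=\{T\in\mathbb R^{k\times k}:\ \langle P,TT^\top\rangle=\operatorname{tr}(P)/k\ \text{ for all }P\in\mathcal P\}.$$

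This is a compact subset of the unit Frobenius sphere, and it contains $I_k/\sqrt k$.

**Lemma 7 (The face).** *There are such a space $\mathcal P$ of dimension $j$ and a linear map $\mathbb R^k\ni\mu\mapsto B_\mu\in\mathbb R^{(q-1)\times k}$ with the following properties.*

(a) *$PT\ne0$ for all $T\in\mathcal C$ and all nonzero $P\in\mathcal P$.*

(b) *$(B_\mu T,\ \mu^\top T)\neq(0,0)$ for all $T\in\mathcal C$ and all $\mu\ne0$.*

(c) *For every invertible $G$, the function $\langle G,\cdot\rangle$ has a unique maximizer on $\mathcal C$. The maximizer is invertible and the maximum is positive.*

Choose a basis $P_1=I_k,P_2,\dots,P_j$ of $\mathcal P$ in which $P_2,\dots,P_j$ are traceless. Split the rows of a $d\times k$ matrix as

$$U=(T;\,Z;\,u^\top),\qquad T\in\mathbb R^{k\times k},\quad Z\in\mathbb R^{(q-1)\times k},\quad u\in\mathbb R^k.$$

The block $Z$ is absent when $q=1$. For $\kappa>2$, consider the $m$ constraints

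$$\begin{aligned}
\|T\|_F^2+\tfrac12\|Z\|_F^2+\kappa\|u\|^2&=1,\\
\langle P_l,TT^\top\rangle+\langle E_l,UU^\top\rangle&=0,&&2\le l\le j,\\
(Tu)_i+\langle E_{j+i},UU^\top\rangle&=0,&&1\le i\le k.
\end{aligned}\tag{3}$$

The perturbations $E_2,\dots,E_m$ belong to the space $\mathcal L_0$ of symmetric $d\times d$ matrices whose leading $k\times k$ block is zero. We write $\|E\|:=\max_l\|E_l\|_F$.

The first constraint has matrix $A_1=\operatorname{diag}(I_k,\frac12I_{q-1},\kappa)$. It makes the feasible set compact, with $\|U\|_F^2\le2$. For every $E$, the points $(T;0;0)$ with $T\in\mathcal C$ are feasible and have value $1$. Moving mass to $u$ would be much cheaper, but the last $k$ constraints block this move when $T$ is invertible.

**Lemma 8 (Regularity).** *For every $\kappa>2$ and $\delta>0$, there is an $E$ with $\|E\|\le\delta$ such that (3) is regular and $\mathrm{OPT}<2/\kappa$. If $m\le d$, one can also arrange that $e_de_d^\top/\kappa$ is the unique solution of (SDP).*

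*Proof sketch.* A small multiple of the map $B$ makes the face regular. Away from the face, the constraint values depend freely on $E$, so a further generic perturbation gives regularity there. Lemmas 7 and 8 are proved in Appendix B. ∎

## VII. Merit Function

Let $g(U):=\frac12(\mathcal A(UU^\top)-b)$ and $\Gamma(U):=[\langle A_iU,A_lU\rangle]_{i,l}$. Where $\Gamma(U)$ is invertible, the merit function of [1] is

$$h_\gamma(U):=\tfrac12\|U\|_F^2-\langle g(U),\lambda(U)\rangle+\tfrac\gamma2\|g(U)\|^2,\qquad \lambda(U):=\Gamma(U)^{-1}\mathcal A(UU^\top).$$

We extend $\Pi_U$ to such points as the projection onto $\ker\mathrm Dg(U)$. Differentiating gives

$$\nabla h_\gamma(U)=\Pi_UU+\gamma\,\mathrm Dg(U)^*g(U)-\mathrm D\lambda(U)^*g(U). \tag{4}$$

The *gradient flow* is $\dot U=-\nabla h_\gamma(U)$. By (4), a feasible trajectory stays feasible and solves $\dot U=-\Pi_UU$, whatever the value of $\gamma$.

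**Lemma 9 (Unused columns).** *Let $U_0=V_0R$, where $V_0\in\mathbb R^{d\times k}$ and $R\in\mathbb R^{k\times p}$ has orthonormal rows. Then $U(t)=V(t)R$, where $V(t)$ is the gradient flow at width $k$ started from $V_0$.*

*Proof.* We have $h_\gamma(U)=H(UU^\top)$ for a rational function $H$ of a symmetric matrix, and $H$ does not depend on the width. Therefore $\nabla h_\gamma(VR)=2\nabla H(VV^\top)VR=\nabla h_\gamma(V)R$. The claim follows from uniqueness of solutions. ∎

A rank-deficient initialization therefore runs the flow of a narrower problem. To make probabilities precise, let $G\in\mathbb R^{d\times k}$ be a standard Gaussian matrix. Let $V_0$ be its nearest point in $\mathcal M_k$, which is almost surely unique. For $p\ge k$, we call $U_0=[V_0,0]\in\mathbb R^{d\times p}$ the *random $k$-column initialization*.

**Theorem 10 (Gradient flows).**

(a) *[18] A gradient trajectory of an analytic function that stays in a compact subset of its domain converges to a critical point.*

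(b) *For a smooth gradient flow on a manifold, the initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set. This is the standard consequence of the center-stable manifold theorem [19, Theorem III.7].*

(c) *[20] Every local minimizer of an analytic function is a Lyapunov stable equilibrium of its gradient flow.*

Together with Proposition 6, these facts give the following result, proved in Appendix C.

**Proposition 11 (Convergence below the threshold).** *Suppose that Assumption 2 holds at width $k$ and that $m<m_\star(d,k)$.*

(a) *From the random $k$-column initialization, the gradient flow almost surely converges to a global minimizer.*

(b) *For every $L>0$ and every sufficiently large $\gamma$, there is a $\rho>0$ with the following property. The flow converges to a global minimizer from $[V_0,0]$ for almost every $V_0\in\mathbb R^{d\times k}$ such that $\|V_0\|_F\le L$ and $\|g(V_0)\|\le\rho$.*

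## VIII. Main Result

It remains to show that the face in Section VI attracts the flow. The next lemma covers every feasible initialization whose leading block is not nearly singular.

**Lemma 12 (The trap).** *For every $\kappa>2$ and $\eta>0$, there is a $\delta(\kappa,\eta)>0$ such that the following holds for (3) whenever $\|E\|\le\delta(\kappa,\eta)$. From every $U_0\in\mathcal M_k$ with $\sigma_{\min}(T_0)\ge\eta$, the gradient flow converges to a point $(\overline T;0;0)$. This point is a local minimizer at width $k$ and has value $1$.*

*Proof sketch.* While $T$ is invertible, the constraints keep $u$ much smaller than $Z$. The flow shrinks $Z$ exponentially. Up to a small error, it multiplies $T$ by an increasing scalar, so $T$ stays invertible. See Appendix D. ∎

Replacing $b$ by $\beta^2b$ multiplies the feasible set and its trajectories by $\beta$. It preserves regularity and ratios of objective values. Appendix E uses this freedom to prove the next lemma.

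**Lemma 13 (Random initialization).** *Let $\varepsilon\in(0,1)$. There are $\eta,\beta>0$, $\kappa\ge2/\varepsilon$, and an $E$ as in Lemma 8 with $\|E\|\le\delta(\kappa,\eta)$, such that the following holds with probability at least $1-\varepsilon$. The point of $\beta\mathcal M_k$ nearest to $G$ has the form $\beta(T;Z;u^\top)$ with $\sigma_{\min}(T)\ge\eta$.*

Propositions 6 and 11 prove part (i) below. Part (ii) follows from Lemmas 8, 9, 12 and 13, with tightness supplied by Theorem 4(a). This achieves Target 5.

**Theorem 14 (Main result).** *Let $1\le k<d$ and $p\ge k$.*

(i) *Suppose that $m<m_\star(d,k)$ and that Assumption 2 holds at width $k$. Then every SOSP at width $k$ has value $\mathrm{OPT}$. From the random $k$-column initialization, the gradient flow at width $p$ almost surely converges to a global minimizer.*

(ii) *Let $m=m_\star(d,k)$ and $\varepsilon\in(0,1)$. There is a regular instance, with a compact feasible set and a relaxation that is tight at width $k$, such that:*

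- *some local minimizer at width $k$ has value greater than $\mathrm{OPT}/\varepsilon$;*
- *from the random $k$-column initialization, with probability at least $1-\varepsilon$, the gradient flow at width $p$ converges to a point of value greater than $\mathrm{OPT}/\varepsilon$, for every $\gamma$;*
- *if $m\le d$, the solution of (SDP) is unique and has rank one.*

The condition $m\le d$ in the last item cannot be relaxed, because a regular matrix $xx^\top$ requires $A_1x,\dots,A_mx$ to be independent in $\mathbb R^d$.

**Corollary 15 (Rank deficiency can cause failure).** *Let $2\le p\le d$, and take the instance of Theorem 14(ii) with $k=p-1$. It satisfies the assumptions of [1, Theorem 21] at width $p$. The random $p$-column initialization almost surely succeeds, while the random $(p-1)$-column initialization fails with probability at least $1-\varepsilon$. For every sufficiently large $\gamma$, the flow also fails from $[V_0,0]$ for all $V_0$ in an open subset of $\mathbb R^{d\times(p-1)}$ that meets $\mathcal M_{p-1}$.*

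The proof is in Appendix F. For $d\ge3p$, this counterexample has only $m=p$ constraints and a unique solution of rank one.

**Corollary 16 (Arbitrary costs).** *Replace the objective of (1) by $\langle C,UU^\top\rangle$, for any symmetric $C$, and suppose that Assumption 2 holds at width $k<d$. If the feasible set of (SDP) is compact, every SOSP is optimal when $m<m_\star(d,k)$, and this bound is sharp. Without compactness, $m<k+r(r+1)/2$ suffices.*

*Proof.* In the compact case, $\ker\mathcal A$ contains no nonzero positive semidefinite matrix. By separation, $\mathcal A^*(y)\succ0$ for some $y$. For large $t$, the cost $C'=C+t\mathcal A^*(y)$ is positive definite, and the two objectives differ by a constant on $\mathcal M_k$. The substitution $U\mapsto(C')^{1/2}U$ now gives a problem of the form (1), and it preserves regularity and SOSPs. Theorem 14 applies.

For the last claim, Steps 1 and 2 of Appendix A hold unchanged with $S=C-\mathcal A^*(\lambda)$. ∎

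**Remark 17 (What the manifold assumption buys).** Let $d=k+1$ with $k\geq2$, and impose only $\|T\|_F^2+\kappa\|u\|^2=1$ and $Tu=0$. Every feasible $(T;0)$ with $T$ invertible is a spurious local minimizer, and the $k+1$ constraint gradients are independent there. They are dependent at the feasible points $(T;0)$ with $T$ singular. Requiring independence everywhere raises the number of constraints needed from $k+1$ to $k(k+3)/2$.

**Remark 18 (Topology in the threshold).** A nonsingular bilinear map $\mathbb R^k\times\mathbb R^k\to\mathbb R^q$ cannot exist for $q<k$. Polynomial multiplication provides one for $q\ge2k-1$. Hence (2) is elementary unless $2k\le d\le3k-2$.

For $q=k$, such a map exists exactly when $k\in\{1,2,4,8\}$ [14], [15]. So, under Assumption 2, *$k+1$ constraints can create a spurious SOSP in $\mathbb R^{2k\times k}$ if and only if $k\in\{1,2,4,8\}$.* Finding the least admissible $q$ for general $k$ is a classical problem, tied to immersions of projective spaces [16, Chapter 12]. Theorem 14 shows that any exact formula for the threshold must encode its answer.

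## IX. Final Thoughts

Under the assumptions of [1], no guarantee that covers all instances with at most $m$ constraints can work from an initialization of rank below $p_\star(m,d)$. At that rank, convergence is almost sure.

Our examples are highly structured, so they do not contradict the success on random instances observed in [1]. They also use small perturbations, and we have not bounded their conditioning. It would be interesting to know the threshold when the condition number of $\Gamma(U)$ is bounded on the feasible set.

## Appendix A: Proof of Proposition 6

Let $U$ be an SOSP with matrix $S=I_d-\mathcal A^*(\lambda)$. If $S\succeq0$, then every feasible $X$ satisfies

$$\operatorname{tr}X=\langle S,X\rangle+\langle\lambda,b\rangle\ge\langle\lambda,b\rangle=\|U\|_F^2,$$

so $UU^\top$ is optimal. Suppose instead that $v^\top Sv<0$ for some $v$. We show that $m\ge m_\star(d,k)$.

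If $Uz=0$ for some $z\ne0$, then $vz^\top$ is tangent and violates Definition 3. Thus $U$ has rank $k$. Since $SU=0$ and $S\ne0$, we also have $k<d$. Let $[Q,Q_\perp]$ be an orthogonal matrix in which $Q\in\mathbb R^{d\times k}$ spans the range of $U$. Define

$$\mathcal N:=\{\mu\in\mathbb R^m:\ Q^\top\mathcal A^*(\mu)Q=0\},\qquad j:=m-\dim\mathcal N.$$

The map $Y\mapsto\mathcal A(QYQ^\top)$ on symmetric $k\times k$ matrices has range $\mathcal N^\perp$, and hence rank $j$.

**Step 1: $\dim\mathcal N\ge k$.** Suppose not. Then some nonzero $z\in\mathbb R^k$ satisfies $\mathcal A(vz^\top U^\top)\in\mathcal N^\perp$. Since $U$ and $Q$ have the same range, this vector equals $\mathcal A(UHU^\top)$ for a symmetric $H$. Therefore $\Delta=vz^\top-UH$ is tangent. Using $SU=0$, we obtain

$$\langle\Delta,S\Delta\rangle=\|z\|^2\,v^\top Sv<0,$$

which is a contradiction. Hence $m\ge k+j$.

**Step 2: $j\ge r(r+1)/2$.** Consider the nonempty set

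$$\mathcal F:=\{Y\succeq0:\ \mathcal A(QYQ^\top)=b\}.$$

It is cut out of the positive semidefinite cone by an affine subspace of codimension $j$.

Let $Y\in\mathcal F$ have rank $s$. Then $QY^{1/2}\in\mathcal M_k$, so Assumption 2 gives $\mathcal A^*(\mu)QY^{1/2}\ne0$ for every $\mu\ne0$. For $\mu\in\mathcal N$, the columns of this matrix are orthogonal to the range of $Q$. Consequently, the linear map

$$\mathcal N\ni\mu\ \longmapsto\ Q_\perp^\top\mathcal A^*(\mu)\,QY^{1/2}\in\mathbb R^{q\times k} \tag{5}$$

is injective. Its values have all $q$ rows in the range of $Y$. It follows that $k\le\dim\mathcal N\le qs$.

Thus every matrix in $\mathcal F$ has rank at least $r$. Theorem 4(a) gives $j\ge r(r+1)/2$, which completes the proof when $\chi=0$.

**Step 3: the inequality is strict when $\chi=1$.** Since $SQ=0$, we have $Q^\top\mathcal A^*(\lambda)Q=I_k$. The affine subspace that defines $\mathcal F$ therefore lies in the hyperplane

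$$\operatorname{tr}Y=\langle\lambda,b\rangle=\|U\|_F^2>0.$$

In particular, $\mathcal F$ is bounded. Suppose that $\chi=1$ and $j=r(r+1)/2$.

If $r\ge2$, then $k\geq 2$. Also $q\ge2$, so $r\le\lceil k/2\rceil\le k-1$. Theorem 4(b) gives a matrix of rank at most $r-1$ in $\mathcal F$, contradicting Step 2.

If $r=1$, then $j=1$, and the affine subspace is the whole hyperplane. So $\mathcal F$ contains a positive multiple of $xx^\top$ for every $x\ne0$. By the injectivity of (5), the map $(\mu,x)\mapsto Q_\perp^\top\mathcal A^*(\mu)Qx$ is nonsingular on $\mathcal N\times\mathbb R^k$. Restricting $\mu$ to a $k$-dimensional subspace of $\mathcal N$ contradicts $\chi=1$. ∎

## Appendix B: Proofs of Lemmas 7 and 8

### Proof of Lemma 7

Set $a:=0$ if a nonsingular bilinear map $\mathbb R^k\times\mathbb R^k\to\mathbb R^q$ exists, and $a:=r$ otherwise. Let

$$\mathcal P:=\{\operatorname{diag}(H,\,tI_{k-a}):\ H\in\mathbb R^{a\times a}\text{ symmetric},\ t\in\mathbb R\}.$$

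We check that $\dim\mathcal P=j$ in each case.

- If $a=0$, then $r=1$, $\chi=0$ and $\dim\mathcal P=1$.
- If $a=r$ and $q=1$, then $r=k$, $\chi=0$ and $\dim\mathcal P=r(r+1)/2$.
- If $a=r$ and $q\ge2$, then $r<k$, $\chi=1$ and $\dim\mathcal P=r(r+1)/2+1$.

Write $T=(T_1;T_2)$, where $T_1$ has $a$ rows. Then

$$\mathcal C=\{T:\ T_1T_1^\top=I_a/k,\quad \|T_2\|_F^2=1-a/k\}.$$

The block $T_1$ has independent rows, and $T_2\ne0$ when $a<k$. This proves (a).

For (c), split $G=(G_1;G_2)$ in the same way. The maximization separates over the two blocks. By the polar decomposition and the Cauchy–Schwarz inequality, the unique maximizer has $T_1=(kG_1G_1^\top)^{-1/2}G_1$, and $T_2$ is a positive multiple of $G_2$. The maximizer is therefore a positive definite matrix times $G$, which proves (c).

For (b), first suppose that $a=0$, and let $\varphi$ be nonsingular. Nonsingularity is an open condition, by compactness of the unit spheres. We may thus assume that the last coordinate of $\varphi$ is a nondegenerate bilinear form. After a linear change of the variable $\mu$, we can write $\varphi(\mu,x)=(B_\mu x,\mu^\top x)$. Taking $x$ to be a nonzero column of $T$ proves (b).

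Now suppose that $a=r$. Since $(q-1)r\ge k-r$, we can place $\mu_{r+1},\dots,\mu_k$ in distinct positions within the first $r$ columns of $B_\mu$. Set all other entries to zero. If one of these coordinates is nonzero, then $B_\mu T\ne0$, because $T_1$ has independent rows. Otherwise $\mu^\top T=(\mu_1,\dots,\mu_r)T_1\ne0$. ∎

### Proof of Lemma 8

Let $\mathcal L:=\mathcal L_0$ if $m>d$. If $m\le d$, let $\mathcal L$ consist of the matrices in $\mathcal L_0$ whose $(d,d)$ entry is zero. We will choose $E\in\mathcal L^{m-1}$.

**Feasible matrices supported on the leading block.** For every $E$, these are the matrices $UU^\top$ with $U=(T;0;0)$ and $T\in\mathcal C$. For a small $\theta>0$, define $E^0\in\mathcal L^{m-1}$ by

$$E^0_l=0\quad(2\le l\le j),\qquad \langle E^0_{j+i},UU^\top\rangle=\theta\,\langle B_{e_i},ZT^\top\rangle\quad(1\le i\le k).$$

Write $y=(\alpha,\mu)\in\mathbb R^j\times\mathbb R^k$. At $E=E^0$,

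$$\mathcal A^*(y)\,(T;0;0)=\Big(\sum_{l=1}^j\alpha_lP_lT;\ \ \tfrac\theta2B_\mu T;\ \ \tfrac12\mu^\top T\Big).$$

By Lemma 7(a) and (b), this is nonzero for $y\ne0$. Since $\mathcal C$ and the unit sphere of $\mathbb R^m$ are compact, the same holds for all $E$ in a neighborhood of $E^0$.

**Feasible matrices not orthogonal to $\mathcal L$.** The set

$$\Omega:=\{W\in\mathbb R^{d\times d}:\ \langle A_1,WW^\top\rangle=1,\ \ WW^\top\not\perp\mathcal L\}$$

is an open subset of an ellipsoid. Consider the map $(W,E)\mapsto(\langle A_l,WW^\top\rangle)_{l=2}^m$ on $\Omega\times\mathcal L^{m-1}$. Its derivative with respect to $E$ is surjective. By the parametric transversality theorem [21, Chapter 2], for almost every $E$, zero is a regular value of the resulting map on $\Omega$.

For such an $E$, the matrices $A_1W,\dots,A_mW$ are independent at every feasible $W\in\Omega$. Hence every feasible $X\not\perp\mathcal L$ is regular.

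**The remaining feasible matrices.** There are none if $m>d$. If $m\le d$, they have the form $\operatorname{diag}(Y,0,t)$ with $t>0$, so their range contains $e_d$. It suffices that $A_1e_d,\dots,A_me_d$ be independent. Now $A_1e_d=\kappa e_d$, and for $l\ge2$ the vector $A_le_d$ ranges over all of $e_d^\perp$ as $E_l$ varies. Since $m-1\le d-1$, independence holds for almost every $E$.

Thus almost every $E$ near $E^0$ gives a regular instance. Taking $\theta$ small makes $\|E\|$ as small as desired.

**The optimal value.** If $m\le d$, then $e_de_d^\top/\kappa$ is feasible. The matrix $\kappa I_d-A_1$ is positive semidefinite, with kernel spanned by $e_d$. Hence every feasible $X$ has $\operatorname{tr}X\ge1/\kappa$, with equality only at $e_de_d^\top/\kappa$.

If $m>d$, first take $E=0$. Let $X_0=\operatorname{diag}(sI_{d-1},t)$, where $s>0$ is small and $t$ is fixed by $\langle A_1,X_0\rangle=1$. Then $X_0$ is feasible and positive definite, and $\operatorname{tr}X_0<2/\kappa$. The matrices $A_1,\dots,A_m$ are linearly independent at $E=0$. So for all small $E$, a correction of size $O(\|E\|)$ restores the feasibility of $X_0$ and preserves the other two properties. ∎

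## Appendix C: Proof of Proposition 11

By Lemma 9, it suffices to work at width $k$.

**Part (a).** The norm does not increase along a feasible trajectory. By Theorem 10(a), the trajectory converges to a point $V\in\mathcal M_k$ with $\Pi_VV=0$. If $VV^\top$ does not solve (SDP), then $V$ is not an SOSP, by Proposition 6. The Riemannian Hessian $\Delta\mapsto\langle\Delta,S\Delta\rangle$ then has a negative eigenvalue. By Theorem 10(b), the unsuccessful initial points form a null set $\mathcal B\subset\mathcal M_k$.

If the point nearest to $G$ lies in $\mathcal B$, then $G=V+N$ with $V\in\mathcal B$ and $N$ normal to $\mathcal M_k$ at $V$. These pairs form a null subset of the normal bundle, which has dimension $dk$. Its image under the smooth map $(V,N)\mapsto V+N$ is null in $\mathbb R^{d\times k}$. This proves (a).

**Part (b).** By compactness, there is a $\rho_1>0$ such that $\Gamma$ is invertible on

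$$\mathcal D:=\{V:\ \|V\|_F\le L+1,\ \|g(V)\|\le\rho_1\}.$$

Let $\Lambda$ bound $\|\lambda\|$ on $\mathcal D$. On the two parts of the boundary of $\mathcal D$, we have respectively

$$h_\gamma\ge\tfrac12(L+1)^2-\frac{\Lambda^2}{2\gamma},\qquad h_\gamma\ge\frac\gamma2\rho_1^2-\Lambda\rho_1 .$$

Both bounds exceed $L^2/2+1/4$ for large $\gamma$. Choose $\rho<\rho_1$ with $\Lambda\rho+\gamma\rho^2/2\le1/4$. The initial points in (b) satisfy $h_\gamma\le L^2/2+1/4$. Their trajectories therefore stay inside $\mathcal D$ and converge to critical points of $h_\gamma$.

At such a critical point $V$, applying $\mathrm Dg(V)$ to (4) gives

$$\big(\gamma\,\Gamma(V)-\mathrm Dg(V)\,\mathrm D\lambda(V)^*\big)\,g(V)=0.$$

For large $\gamma$, the matrix on the left is invertible throughout $\mathcal D$. Hence $g(V)=0$, and then $\Pi_VV=0$. For tangent $\Delta$, we have $\nabla^2h_\gamma(V)[\Delta,\Delta]=\langle\Delta,S\Delta\rangle$, because every other term contains $g(V)$ or $\mathrm Dg(V)\Delta$. Proposition 6 and Theorem 10(b), now applied in the interior of $\mathcal D$, prove (b). ∎

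## Appendix D: Proof of Lemma 12

Suppose that $\|E\|\le\delta$, and let $\mathcal R:=\{U\in\mathcal M_k:\sigma_{\min}(T)\ge\eta/2\}$. Put $z:=\|Z\|_F$. All estimates below hold on $\mathcal R$ for sufficiently small $\delta$. Their constants may depend on $d,\kappa,\eta$ and the $P_l$, but not on $\delta$ or $E$.

**Step 1: two uniform estimates.** The leading block of $E_l$ vanishes, so $\langle E_l,UU^\top\rangle=O(\delta(z+\|u\|))$. The last line of (3) and the bound $\sigma_{\min}(T)\ge\eta/2$ give the first estimate below. The middle line of (3) then gives the second:

$$\|u\|=O(\delta z),\qquad \langle P_l,TT^\top\rangle=O(\delta z)\quad(2\le l\le j). \tag{6}$$

We also have $\|\Gamma(U)^{-1}\|=O(1)$. Otherwise, let $\delta\to0$ and pass to a convergent subsequence. This gives a unit vector $y=(\alpha,\mu)$ and a point $U=(T;Z;0)$ such that $\mathcal A^*(y)U=0$ at $E=0$. Here $T$ is invertible and $T/\|T\|_F\in\mathcal C$. The leading block of $\mathcal A^*(y)U$ is $\sum_l\alpha_lP_lT$, and its last row is $\frac12\mu^\top T$. Lemma 7(a) gives $\alpha=0$, and invertibility gives $\mu=0$. This is a contradiction.

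**Step 2: the velocity.** Define

$$c:=\frac{z^2}{4\|T\|_F^2+z^2},\qquad D:=\Big(cT;\ -\frac{1-c}2Z;\ 0\Big).$$

Then $c\ge0$ and $\|D\|_F=O(z)$. The first constraint gives $4\|T\|_F^2+z^2\le4$, so $1-c\ge\|T\|_F^2\ge\eta^2/4$. By (6),

$$-U+(1+c)A_1U=D+O(\delta z). \tag{7}$$

The matrix $D$ is nearly tangent. Indeed, (6) gives

$$\begin{aligned}
\langle A_1U,D\rangle&=c\|T\|_F^2-\tfrac{1-c}4z^2=0,\\
\langle A_lU,D\rangle&=c\,\langle P_l,TT^\top\rangle+\langle E_lU,D\rangle=O(\delta z),&&2\le l\le j,\\
\langle A_{j+i}U,D\rangle&=\tfrac c2(Tu)_i+\langle E_{j+i}U,D\rangle=O(\delta z),&&1\le i\le k.
\end{aligned}$$

Since $\Gamma^{-1}$ is bounded, $\Pi_UD=D+O(\delta z)$. Apply $\Pi_U$ to (7) and use $\Pi_U(A_1U)=0$. We obtain

$$\dot U=-\Pi_UU=D+O(\delta z). \tag{8}$$

**Step 3: the trajectory stays in $\mathcal R$.** As long as the trajectory is in $\mathcal R$, (8) gives

$$\frac{\mathrm d}{\mathrm dt}z^2\le-\Big(\frac{\eta^2}4-O(\delta)\Big)z^2\le-\frac{\eta^2}8z^2.$$

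Hence $z(t)\le\sqrt2\,e^{-\eta^2t/16}$. Moreover, $\dot T=cT+O(\delta z)$. Put $\omega(t):=\exp\int_0^tc\ge1$. Integration gives

$$T(t)=\omega(t)\Big(T_0+\int_0^t\omega(s)^{-1}O(\delta z(s))\,\mathrm ds\Big)=\omega(t)\big(T_0+O(\delta)\big).$$

For small $\delta$, this implies $\sigma_{\min}(T(t))\ge3\eta/4$. The trajectory therefore never leaves $\mathcal R$.

Its speed is $O(z)$, which is integrable, so it converges. By (6), the limit is $(\overline T;0;0)$, with $\sigma_{\min}(\overline T)\ge3\eta/4$ and $\|\overline T\|_F=1$.

**Step 4: local minimality.** The set $\mathcal R$ contains a neighborhood of the limit in $\mathcal M_k$. On $\mathcal R$, the first constraint and (6) give

$$\|U\|_F^2=1+\tfrac12z^2-(\kappa-1)\|u\|^2\ge1+\big(\tfrac12-O(\delta^2)\big)z^2\ge1.$$

So the limit is a local minimizer. When $q=1$, the whole argument applies with $z=0$. ∎

## Appendix E: Proof of Lemma 13

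Consider the compact set

$$\mathcal K:=\{(tT;Z;0):\ T\in\mathcal C,\ t\ge0,\ t^2+\tfrac12\|Z\|_F^2\le1\}.$$

Almost surely, the leading $k\times k$ block of $G$ is invertible. Maximize $\langle G,\cdot\rangle$ on $\mathcal K$, first over $T$ using Lemma 7(c), and then over $(t,Z)$. There is a unique maximizer $U_G=(T_G;Z_G;0)$. Its block $T_G$ is invertible, and $\|T_G\|_F^2+\frac12\|Z_G\|_F^2=1$. Choose $\eta>0$ so that

$$\Pr\big(\sigma_{\min}(T_G)>\eta\big)\ge1-\varepsilon/2.$$

For $n\ge3$, set $\kappa_n:=n$, $\beta_n:=1/n$ and $\delta_n:=\min\{1/n,\delta(n,\eta)\}$. Take a perturbation from Lemma 8 of size at most $\delta_n$. Let $\mathcal M^{(n)}$ be the resulting feasible set at width $k$. These sets have two properties.

1. *Every limit point of a sequence $U_n\in\mathcal M^{(n)}$ lies in $\mathcal K$.* Indeed, (3) gives $\|u_n\|^2\le1/n$, $\langle P_l,T_nT_n^\top\rangle\to0$ for $l\ge2$, and $\|T_n\|_F^2+\frac12\|Z_n\|_F^2\le1$.

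2. *The matrix $U_G$ is a limit of points of $\mathcal M^{(n)}$.* The last $m-1$ constraints are homogeneous and do not involve $\kappa$. At $E=0$, they hold at $U_G$. Their gradients are independent there, by Lemma 7(a) and the invertibility of $T_G$. The implicit function theorem gives solutions $U_G+O(\delta_n)$ of the perturbed equations. At these points, the left side of the first constraint is $1+O(\delta_n)+O(\kappa_n\delta_n^2)$, which tends to $1$. Rescaling gives points of $\mathcal M^{(n)}$ that tend to $U_G$.

The point of $\beta_n\mathcal M^{(n)}$ nearest to $G$ is $\beta_nU_n$, where $U_n$ maximizes

$$\langle G,U\rangle-\tfrac12\beta_n\|U\|_F^2$$

over $\mathcal M^{(n)}$. The second term tends to zero uniformly. By the two properties, every limit point of $U_n$ maximizes $\langle G,\cdot\rangle$ on $\mathcal K$. Hence $U_n\to U_G$ almost surely.

Fatou's lemma now gives $\Pr(\sigma_{\min}(T_n)\ge\eta)\ge1-\varepsilon$ for all large $n$. Any such $n\ge2/\varepsilon$ proves the lemma. ∎

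## Appendix F: Growth of the Threshold and Proof of Corollary 15

**Monotonicity.** The function $m_\star(d,k)$ is strictly increasing for $1\le k\le d$. To see this, replace $k\le d-2$ by $k+1$. If $r$ increases, then $r(r+1)/2$ increases by at least $2$, which outweighs any change in $\chi$. If $r$ is unchanged, then the new value of $q$ is not $1$. In that case $\chi$ cannot decrease, because a nonsingular map for $(k+1,q-1)$ restricts to one for $(k,q)$.

**The table in Section I.** We have $p_\star\le m$, since $m_\star(d,k)>k$. If $k\le m\le(1-c)d$, then $r\le1/c$, so $m_\star(d,k)=k+O(c^{-2})$. This gives the first row.

In general, $k<d$ satisfies $k\ge p_\star$ exactly when

$$m-d+q<\frac{r(r+1)}2+\chi,\qquad r=\lceil d/q\rceil-1. \tag{9}$$

In the other two rows, let $q_0$ be the claimed leading term of $d-p_\star$. Then $q_0\to\infty$ and $q_0=o(d)$. For fixed $t>0$ and $q\sim tq_0$, the right side of (9) is asymptotic to $d^2/(2t^2q_0^2)$. The ratio of the left side to the right side tends to $t^3$ in the second row and to $t^2$ in the third. Monotonicity then gives $d-p_\star\sim q_0$.

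**Proof of Corollary 15.** The instance is regular and its feasible set is compact. Hence the constraint gradients are independent in a neighborhood of $\mathcal M_p$. The relaxation is tight at width $p-1$, and so also at width $p$.

The remaining requirement of [1] is that $m<pd$ if $p<d/2$, and $m<d(d+1)/2$ otherwise. In the first case, $r=1$ and $m\le p+1<pd$. In the second, $m\le(d-1)(d+2)/2<d(d+1)/2$.

By monotonicity, $m<m_\star(d,p)$, so Proposition 11(a) applies at width $p$. The failure probability with $p-1$ columns is given by Theorem 14(ii).

For the last claim, let $k=p-1$, and let $\overline V\in\mathcal M_k$ be the limit of a trapped trajectory. Every $V$ near $\overline V$ can be written as $W+N$, where $W\in\mathcal M_k$ is near $\overline V$ and $N$ is a small normal vector at $W$. By (4), $\langle\nabla h_\gamma(W),N\rangle=0$. For large $\gamma$, uniformly on the compact set $\mathcal M_k$,

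$$\nabla^2h_\gamma(W)[N,N]=\nabla^2h_0(W)[N,N]+\gamma\|\mathrm Dg(W)N\|^2\ge\|N\|_F^2.$$

Taylor's theorem and the local minimality of $\overline V$ give $h_\gamma(V)\ge h_\gamma(W)\ge h_\gamma(\overline V)$. By Theorem 10(c), $\overline V$ is Lyapunov stable in $\mathbb R^{d\times k}$.

Fix a small closed ball around $\overline V$ that contains no global minimizer. By stability and continuous dependence on the initial point, every trajectory that starts close enough to the trapped one eventually remains in this ball. Lemma 9 transfers the conclusion to width $p$. ∎
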